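# Reshuffled Extragradient on Bilinear Games: Lower Bounds and Near-Optimal Epoch-Wise Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Extragradient with Random Reshuffling (SEG-RR) has been reported to reach mean squared error $\tilde O(1/(nK^2))$ after $K$ epochs on sums of $n$ monotone affine operators, including bilinear games. We show that no constant step sizes achieve this, and we determine the correct dependence on $n$ and $K$. Our results concern the last iterate, an invertible mean matrix of fixed conditioning, and deterministic nonnegative step sizes that are constant within each epoch.

With tuned constant step sizes and $K\ge n$, the worst-case error of SEG-RR is $\tilde\Theta(n^{-1/3}K^{-1})$. Sampling with replacement gives $\tilde\Theta((nK)^{-1/2})$, and shuffling only once gives the better rate $\tilde\Theta(n^{-1/2}K^{-1})$. The same three rates, without logarithms, are the optimal asymptotic guarantees for schedules that do not depend on $K$. If the schedule may depend on $K$, a constant update step and a geometrically decaying extrapolation step give SEG-RR the rate $\tilde O(1/(nK^3))$ once $K\gtrsim\log^2(nK)$. No schedule in our class improves this by more than logarithmic factors. For each $n$, all lower bounds hold on one $3\times3$ bilinear game.

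## 1 Introduction

Bilinear games are a basic test for min-max algorithms, because their dynamics rotate around the solution. In finite-sum form, they are special cases of the affine variational inequality problem (VIP): find $z^*\in\mathbb R^d$ with

$$F(z^*)=\frac1n\sum_{i=1}^nF_i(z^*)=0,\qquad F_i(z)=Q_iz+b_i. \tag{1}$$

For a game $\min_x\max_y\frac1n\sum_if_i(x,y)$, one takes $z=(x,y)$ and $F_i=(\nabla_xf_i,-\nabla_yf_i)$.

The same-sample stochastic version of the extragradient method (Korpelevich, 1976) selects an index $i$ and performs

$$z\leftarrow z-\eta\,F_i\big(z-\gamma F_i(z)\big). \tag{2}$$

Here $\eta$ is the *update* step and $\gamma$ is the *extrapolation* step. An epoch consists of $n$ such iterations. We consider three ways to select the indices:

- **S-SEG** draws them independently and uniformly.
- **SEG-RR** draws a new uniform permutation for each epoch.
- **SEG-SO** draws one uniform permutation and uses it in every epoch.

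Emmanouilidis, Vidal and Loizou (2024), henceforth EVL, initiated the analysis of the last two methods. For monotone affine components, their Theorem 2.2 states the rate $\tilde O(1/(nK^2))$ for SEG-RR with constant step sizes. The survey of Emmanouilidis (2027) records this as the best upper bound for the class, lists no lower bound, and marks the question as open.

The closest other results concern different settings. Chae, Yun and Kim (2024) prove an $\Omega(1/(nK^3))$ bound for constant-step SEG-RR on strongly monotone problems. They also show that SEG-RR can diverge when the components are not monotone, and they question EVL's separate theorem on general monotone operators. Yoon and Loizou (2026) give divergence examples for S-SEG when only $F$ is assumed monotone. Hsieh et al. (2020) obtain $O(1/(nK))$ on affine problems, using independent samples in the two evaluations of (2). Li et al. (2022) study S-SEG on bilinear games with $\eta=\gamma$ and with matrices independent of the offsets. This independence removes the bias that drives our bounds.

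These works leave the following question unanswered.

> *What is the best accuracy that step-size selection can give SEG-RR on affine VIPs?*

### 1.1 Preliminaries

We rescale the operators so that every component is $1$-Lipschitz, and write $Q=\frac1n\sum_iQ_i$.

**Assumption 1.** We have $n\ge2$, and there is $\lambda\in(0,1]$ such that, for all $i$ and $x$,

$$\langle Q_ix,x\rangle\ge0,\qquad \|Q_ix\|\le\|x\|,\qquad \|Qx\|\ge\lambda\|x\|.$$

Let $z^k$ be the iterate after $k$ epochs, with $z^0$ deterministic. Set

$$\mathcal E_k=\mathbb E\|z^k-z^*\|^2,\qquad \sigma^2=\frac1n\sum_i\|F_i(z^*)\|^2.$$

**Definition (Schedule).** A schedule is a deterministic sequence of pairs $\eta_k,\gamma_k\ge0$, where the $k$-th pair is used throughout epoch $k=0,1,\dots$. It is *horizon-free* if it does not depend on the number of epochs $K$.

A schedule need not be monotone or bounded, and the two step sizes need not be related. Our rates are expressed through

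$$\rho(K)=\begin{cases}(nK)^{-1/2}&\text{for S-SEG},\\ n^{-1/3}K^{-1}&\text{for SEG-RR},\\ n^{-1/2}K^{-1}&\text{for SEG-SO}.\end{cases}$$

**On constants.** The positive constants $c,C$ may change between occurrences. They are absolute in the lower bounds and depend only on $\lambda$ in the upper bounds. Tightness refers to $n$ and $K$, for fixed $\lambda\le1/2$ and with $\mathcal E_0\le1$, $\sigma^2\le4$. A tilde hides logarithmic factors.

| Method | Step sizes | Stated in EVL (constant steps) | This paper |
|---|---|---|---|
| S-SEG | constant or horizon-free | $\tilde O(1/(nK))$ | $(nK)^{-1/2}$ |
| SEG-RR | constant or horizon-free | $\tilde O(1/(nK^2))$ | $n^{-1/3}K^{-1}$ |
| SEG-SO | constant or horizon-free | as for SEG-RR | $n^{-1/2}K^{-1}$ |
| SEG-RR | any schedule tuned to $K$ | none | $n^{-1}K^{-3}$ |

*Table 1. Optimal worst-case order of $\mathcal E_K$ under Assumption 1, up to logarithms. The constant-step entries assume $K\ge n$. The horizon-free lower bounds hold for infinitely many $K$. The last upper bound assumes $K\ge C\log^2(nK)$.*

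### 1.2 Main Contributions

All results below are for Assumption 1 and the schedules just defined.

1. **Lower bounds for constant and horizon-free step sizes.** On one bilinear game, every constant pair of step sizes has error $\Omega(\rho(K))$ for $K\ge n$. Every horizon-free schedule has this error infinitely often. In particular, the affine rate stated by EVL is false for bilinear games, and retuning the constant step sizes cannot repair it.

2. **Matching upper bounds.** We attain $\rho(K)$ on the whole class, up to one logarithm with constant steps and asymptotically without logarithms with a horizon-free schedule. In these regimes, reshuffling improves on sampling with replacement, and shuffling once gains a further factor $n^{1/6}$.

3. **A near-optimal schedule for a known horizon.** Decaying only the extrapolation step gives SEG-RR the rate $\tilde O(1/(nK^3))$, which is a factor $K$ better than the rate originally claimed. We prove an $\Omega(1/(nK^3))$ bound for every schedule. Knowing the horizon is therefore worth a factor $n^{2/3}K^2$ for the last iterate, up to logarithms.

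## 2 Convergence Analysis

We first describe the mechanism behind the rates and then state the theorems. Complete proofs are in the Supplementary Material.

### 2.1 Overview of Proof Techniques

For small steps with $\eta\le\gamma$, an epoch of SEG-RR has three effects.

- **Damping.** A rotation is contracted by an amount of order $n\eta\gamma$.
- **Bias.** The mean dynamics have their fixed point near $z^*+(\gamma-\eta/2)Q^{-1}g$, where $g=\frac1n\sum_iQ_iF_i(z^*)$.
- **Noise.** The permutation adds variance of order $n^3\eta^4$.

With constant steps, the limiting error is thus of order $\gamma^2+n^2\eta^3/\gamma$, which is at least $n^{2/3}\eta\gamma$. Forgetting the initial point requires $n\eta\gamma K\gtrsim1$. Together these suggest the rate $n^{-1/3}K^{-1}$.

Our hard game has one complex coordinate for each effect. The main step, Lemma B.3, holds for arbitrary schedules. It says that if the error stays well below $\rho(K)$ between epochs $K$ and $2K$, then almost no damping occurs in that period.

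A schedule that knows $K$ can avoid this obstruction by tolerating a large bias at intermediate times. If $\gamma$ decreases slowly, the mean iterate follows the moving fixed point even after the damping has become negligible. We prove this with a truncated power series, a device borrowed from adiabatic theory (see Nenciu, 1993).

### 2.2 Lower Bounds on a Bilinear Game

Fix $n\ge2$ and let $m=\lceil n/2\rceil$. Put $(\omega_j,s_j)=(1,1)$ for $j\le m$ and $(\omega_j,s_j)=(0,-\frac m{n-m})$ for $j>m$. For $x,y\in\mathbb R^3$, define

$$f_j(x,y)=-y_1x_1-y_2(x_2-s_j)-y_3(\omega_jx_3-s_j), \tag{3}$$

and start from $x=(1,0,0)$, $y=0$.

We have $\sum_js_j=0$ and $\frac1n\sum_js_j^2=\frac m{n-m}\in[1,2]$. Hence Assumption 1 holds with $\lambda=1/2$, and $z^*=0$, $\mathcal E_0=1$, $\sigma^2\le4$. The last two coordinates are rotational analogues of quadratics used by Safran and Shamir (2020) for shuffled SGD.

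**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold on game (3), for every $n\ge2$ and each of the three methods.*

1. *For every $K\ge n$ and all constant step sizes $\eta,\gamma\ge0$, we have $\mathcal E_K\ge c\,\rho(K)$.*
2. *For every infinite schedule, we have $\mathcal E_K\ge c\,\rho(K)$ for infinitely many $K$.*

Part 1 allows the step sizes to depend on $K$, so it contradicts Theorem 2.2 of EVL for bilinear games. Their proof bounds $\|I-\eta\sum_iQ_i(I-\gamma Q_i)\|$ by $1-\Omega(n\eta)$ for small $\gamma$. If every $Q_i$ is the same planar rotation by a right angle, this norm is at least $1-n\eta\gamma$, so that step fails.

The theorem also shows that the $O(1/(nK))$ rate of Hsieh et al. (2020) does not carry over to same-sample updates with constant or horizon-free step sizes.

### 2.3 Matching Upper Bounds for Affine VIPs

Define $N=\eta/\gamma$ for S-SEG, $N=n^2\eta^3/\gamma$ for SEG-RR, and $N=n\eta^2$ for SEG-SO.

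**Theorem 2.** *Under Assumption 1, the following hold for each of the three methods.*

1. *Constant step sizes with $0<\eta\le\gamma\le c$ and $n\eta\le c$ give*
$$\mathcal E_k\le2e^{-cn\eta\gamma k}\mathcal E_0+C(\gamma^2+N)\sigma^2.$$
2. *For $K\ge\max\{n,C\}$, there are constant step sizes, depending only on $n,K,\lambda$, such that*
$$\mathcal E_K\le C(\mathcal E_0+\sigma^2\log K)\,\rho(K).$$
3. *There is a horizon-free schedule, depending only on $n,\lambda$, such that*
$$\limsup_{K\to\infty}\ \mathcal E_K/\rho(K)\le C\sigma^2.$$

Theorems 1 and 2 confirm EVL's qualitative conclusion that reshuffling helps on affine problems. The exponent of $K$ improves from $1/2$ to $1$.

The comparison between SEG-SO and SEG-RR reverses the one for constant-step SGD on strongly convex quadratics, where reshuffling is faster (Safran and Shamir, 2020; Ahn et al., 2020). The reason is the weak damping. Independent epoch errors accumulate for about $1/(n\eta\gamma)$ epochs, whereas a repeated epoch error only moves the centre of rotation. This is why $N$ has no factor $1/\gamma$ for SEG-SO.

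### 2.4 Schedules for a Known Horizon

**Theorem 3.** *Consider SEG-RR, and write $\ell=\log(nK)$.*

1. *Suppose that Assumption 1 holds and $K\ge C\ell^2$. The schedule*
$$\eta_k=\eta=\frac{10^4\,\ell^2}{\lambda^3nK},\qquad \gamma_k=\frac\eta2+\frac\lambda{36}\,(nK)^{-2k/K} \tag{4}$$
*satisfies*
$$\mathcal E_K\le C(\mathcal E_0+\sigma^2)\,\frac{\ell^8}{nK^3}.$$
2. *On game (3), every schedule satisfies $\mathcal E_K\ge c/(nK^3)$ for all $n\ge2$ and $K\ge1$.*

Schedule (4) starts with $\gamma\gg\eta$, as recommended by Hsieh et al. (2020). It ends near $\gamma=\eta/2$, where the leading bias vanishes. Chae et al. (2024) use the same ratio $1/2$ to match second-order terms in their anchored flip-flop method. Geometric decay for a known horizon was studied for least-squares SGD by Ge et al. (2019), where it is applied to the update step. Part 2 has the same order as the lower bound of Chae et al. (2024), but it covers all schedules and holds on a bilinear game.

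The cost of an unknown horizon has been studied for subgradient methods, where it is logarithmic (Kornowski and Shamir, 2026), and for clipped SGD under heavy-tailed noise (Peng et al., 2026). Theorems 1 and 3 show that it changes the exponent from $3$ to $1$ on a well-conditioned linear problem.

## 3 Conclusion

For monotone affine components with invertible mean, we determined the last-iterate rate of SEG-RR in $n$ and $K$, up to logarithms, under deterministic epoch-wise step sizes. For large $K$, it is $n^{-1/3}K^{-1}$ for constant or horizon-free step sizes and $n^{-1}K^{-3}$ for schedules tuned to the horizon.

The upper bounds do not cover singular $Q$, and we have not optimized the dependence on $\lambda$ or the logarithms. The lower bounds do not cover averaged outputs, or step sizes that adapt to the iterates or vary inside an epoch.

# Supplementary Material

Section A contains the preparatory lemmas. Section B proves the lower bounds, using only Proposition A.1 from Section A. Section C proves the upper bounds.

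## A Preparatory Lemmas & Propositions

### A.1 Notation

Translate so that $z^*=0$. Then $b_i=F_i(z^*)$ and $\sum_ib_i=0$. We write

$$h=n\eta,\qquad \mu=\lambda^2/32,\qquad \|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}.$$

The symbol $O(x)$ denotes a vector or matrix of norm at most $Cx$.

Update (2) is $z\leftarrow z-\eta G_i(z)$, where

$$G_i(z)=A_iz+(I-\gamma Q_i)b_i,\qquad A_i=Q_i-\gamma Q_i^2.$$

The average of the $G_i$ is $G(z)=Az-\gamma g$, where $A=\frac1n\sum_iA_i$ and $g=\frac1n\sum_iQ_ib_i$. Note that $\|g\|\le\sigma$.

Let $T_\pi$ be the affine map of one epoch in the order $\pi$, and let $M_\pi$ be its linear part. Their averages over all permutations are $\bar T$ and $\bar M$.

Call the step sizes *small* if $0<h\le\lambda/20$ and $0\le\gamma\le\lambda/4$. In this case $\|A_i\|\le2$ and $\|A-Q\|\le\gamma$, so $G$ has the unique zero

$$p=\gamma A^{-1}g=\gamma Q^{-1}g+O(\gamma^2\sigma). \tag{5}$$

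The vectors $\xi_i=G_i(p)=b_i-\gamma Q_ib_i+A_ip$ then satisfy

$$\sum_i\xi_i=0,\qquad \frac1n\sum_i\|\xi_i\|^2\le C\sigma^2,\qquad \frac1n\sum_iA_i\xi_i=g+O(\gamma\sigma). \tag{6}$$

### A.2 Sampling without Replacement

The following identity is standard; compare Mishchenko et al. (2020).

**Proposition A.1.** *Let the vectors $X_1,\dots,X_n$ sum to zero, and let $\pi$ be a uniform permutation. For real or complex scalars $\alpha_l$,*

$$\mathbb E\Big\|\sum_l\alpha_lX_{\pi_l}\Big\|^2=\frac{\sum_i\|X_i\|^2}{n-1}\ \min_\zeta\sum_l|\alpha_l-\zeta|^2.$$

*In particular, $\mathbb E\|\sum_{l\in S}X_{\pi_l}\|^2\le\sum_i\|X_i\|^2$ for every fixed set of positions $S$.*

*Proof.* Subtracting the mean from the $\alpha_l$ changes neither side. Now expand the square and use $\mathbb E\langle X_{\pi_l},X_{\pi_t}\rangle=-\frac{1}{n(n-1)}\sum_i\|X_i\|^2$ for $l\ne t$. For the indicator of $S$, the minimum is at most $n/4\le n-1$. ∎

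### A.3 Lemmas for One Epoch

**Lemma A.2.** *For small step sizes and every $\pi$, the following hold.*

1. *If $\eta\le\gamma$, then $\|(I-\eta A_i)x\|^2\le\|x\|^2-\frac14\eta\gamma\|Q_ix\|^2$ and $\|M_\pi\|^2\le1-2\mu h\gamma$.*
2. *$\|M_\pi\|\le\exp(2h\eta-\mu h\gamma)$.*
3. *$\|I-M_\pi-hQ\|\le h(\gamma+4h)$ and $\|(I-M_\pi)^{-1}\|\le2/(h\lambda)$.*

*The bounds on $M_\pi$ also hold for $\bar M$.*

*Proof.* Put $x'=x-\gamma Q_ix$. Monotonicity gives

$$\langle A_ix,x\rangle=\langle Q_ix',x'\rangle+\gamma\langle Q_ix',Q_ix\rangle\ge\gamma(1-\gamma)\|Q_ix\|^2.$$

It also gives $\|A_ix\|^2=\|(I-\gamma Q_i)Q_ix\|^2\le(1+\gamma^2)\|Q_ix\|^2$. Since $\gamma\le1/4$,

$$\|(I-\eta A_i)x\|^2\le\|x\|^2-\eta\big(\tfrac32\gamma-\tfrac{17}{16}\eta\big)\|Q_ix\|^2. \tag{7}$$

This proves the first inequality of part 1.

For the second, let $x_j=(I-\eta A_{\pi_j})x_{j-1}$ and $D=\sum_{j=1}^n\|Q_{\pi_j}x_{j-1}\|^2$. By Cauchy–Schwarz, $\|x_j-x_0\|\le2\eta\sqrt{nD}$. Therefore

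$$\sqrt n\,\lambda\|x_0\|\le\Big(\sum_j\|Q_{\pi_j}x_0\|^2\Big)^{1/2}\le(1+2h)\sqrt D\le2\sqrt D.$$

It follows that $\|x_n\|^2\le\|x_0\|^2-\frac14\eta\gamma D\le(1-2\mu h\gamma)\|x_0\|^2$.

If $\eta\le\gamma$, part 2 follows from part 1. If $\eta>\gamma$, then (7) gives $\|I-\eta A_i\|\le e^{\eta^2}$, so $\|M_\pi\|\le e^{h\eta}\le e^{2h\eta-\mu h\gamma}$.

For part 3, expand the product defining $M_\pi$. The terms of order at most one in $\eta$ sum to $I-hA$. The others have total norm at most $e^{2h}-1-2h\le4h^2$. The bound on the inverse follows from $\gamma+4h\le\lambda/2$.

The norm bounds pass to $\bar M$ by convexity, and the bound on $(I-\bar M)^{-1}$ follows in the same way. ∎

As in EVL and earlier work on shuffling, we next compare an epoch with a full-batch trajectory.

**Lemma A.3.** *For small step sizes and a uniform $\pi$, the following hold.*

1. *$\mathbb E\|T_\pi z-\bar Tz\|^2\le Ch^4n^{-1}(\sigma^2+\|z\|^2)$ for every $z$.*
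2. *$\|T_\pi p-p\|_{L^2}\le Ch^2n^{-1/2}\sigma$.*
3. *The unique fixed point of $\bar T$ is*
$$\bar p=(\gamma-\eta/2)\,Q^{-1}g+O\big((\gamma^2+h^2n^{-1/2})\sigma\big).$$

*Proof.* Let $R=\sigma+\|z\|$, and let $z_0=z,z_1,\dots,z_n$ be the iterates of the epoch. Define the deterministic sequence $y_0=z$, $y_j=y_{j-1}-\eta G(y_{j-1})$. Since $G(y_j)=(I-\eta A)G(y_{j-1})$, we have $\|y_j-y_{j-1}\|\le C\eta R$ for $j\le n$.

The differences $d_j=z_j-y_j$ satisfy

$$d_j=-\eta U_j-\eta\sum_{l\le j}A_{\pi_l}d_{l-1},\qquad U_j=\sum_{l\le j}(G_{\pi_l}-G)(y_{l-1}). \tag{8}$$

Write

$$U_j=\sum_{l\le j}(G_{\pi_l}-G)(z)+\sum_{t=1}^{j-1}\ \sum_{l=t+1}^j(A_{\pi_l}-A)(y_t-y_{t-1}).$$

The first sum vanishes for $j=n$, and by Proposition A.1 it always has $L^2$ norm at most $C\sqrt nR$. By the same proposition, each inner sum of the second term has $L^2$ norm at most $C\sqrt n\,\eta R$. Hence

$$\|U_j\|_{L^2}\le C\sqrt n\,R,\qquad \|U_n\|_{L^2}\le C\sqrt n\,hR.$$

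Let $D=\max_j\|d_j\|_{L^2}$. By (8), $D\le C\eta\sqrt nR+2hD$, so $D\le Chn^{-1/2}R$. Using (8) again,

$$\|d_j+\eta U_j\|_{L^2}\le Ch^2n^{-1/2}R,\qquad \|d_n\|_{L^2}\le Ch^2n^{-1/2}R. \tag{9}$$

Part 1 follows because $y_n$ is deterministic. For $z=p$, we have $y_j=p$ and $R\le C\sigma$, which gives part 2.

For part 3, keep $z=p$. Then $U_j=\sum_{l\le j}\xi_{\pi_l}$ and $U_n=0$. By (8) and (9),

$$\bar Tp-p=\mathbb Ed_n=\eta^2\sum_{t<l}\mathbb E[A_{\pi_l}\xi_{\pi_t}]+O(h^3n^{-1/2}\sigma).$$

Each expectation in the sum equals $-\frac1{n(n-1)}\sum_iA_i\xi_i$. So (6) gives

$$\bar Tp-p=-\tfrac12h\eta\,g+O\big(h(\eta\gamma+h^2n^{-1/2})\sigma\big).$$

Now $\bar p-p=(I-\bar M)^{-1}(\bar Tp-p)$, and Lemma A.2 gives $h(I-\bar M)^{-1}=Q^{-1}+O(\gamma+h)$. The claim follows from (5), since $\eta\gamma\le\gamma^2+\eta^2$ and $\eta^2\le\eta h\le h^2n^{-1/2}$. ∎

## B Proofs of the Lower Bounds

All constants in this section are absolute.

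### B.1 Lemmas for the Iterates on Game (3)

Identify $(x,y)$ with $x+\mathrm iy=(a,u,v)\in\mathbb C^3$. The initial point is $(1,0,0)$, and

$$F_j(a,u,v)=\mathrm i\,(a,\ u-s_j,\ \omega_jv-s_j).$$

For an epoch with step sizes $\eta,\gamma$, put

$$w=\eta\gamma+\mathrm i\eta,\qquad q=1-w,\qquad H=n|w|,\qquad \beta=n\eta\gamma\in[0,H].$$

We add the subscript $k$ when the epoch matters. One iteration with component $j$ acts by

$$a\mapsto qa,\qquad u\mapsto qu+ws_j,\qquad v\mapsto\begin{cases}qv+w&j\le m,\\ v-\mathrm i\eta\frac m{n-m}&j>m.\end{cases}$$

If epoch $k$ uses the indices $\pi_1,\dots,\pi_n$, then

$$a_{k+1}=q_k^na_k,\qquad u_{k+1}=q_k^nu_k+\nu_k,\qquad \nu_k=w_k\sum_{l=1}^nq_k^{n-l}s_{\pi_l}. \tag{10}$$

The number $q$ is real only when $\eta=0$, and then $q=1$. Hence $a_k\ne0$ for every $k$.

For S-SEG and SEG-RR, $\nu_k$ has mean zero and is independent of $u_k$. For these two methods,

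$$\mathbb E|u_{k+1}|^2=|q_k|^{2n}\,\mathbb E|u_k|^2+\mathbb E|\nu_k|^2. \tag{11}$$

When $H\le1/4$ and $0\le l\le n$, the binomial theorem and the bound $|q|\ge1-\beta/n$ give

$$|q^l-1|\le2H,\qquad |q^l-1+lw|\le H^2,\qquad |q|^l\ge1-\beta. \tag{12}$$

The first lemma bounds the noise of an epoch from below, for step sizes of any magnitude.

**Lemma B.1.** *For all three methods and all step sizes,*

$$\mathbb E|\nu_k|^2\ge\frac cn\,\max\{1,|q_k|^{2n}\}\,\min\{1,H_k\}^4.$$

*Proof.* Define $W(q)=|1-q|^2\min_\zeta\sum_{l=0}^{n-1}|q^l-\zeta|^2$. For the shuffled methods, Proposition A.1 gives $\mathbb E|\nu|^2\ge W(q)$. For S-SEG, independence gives $\mathbb E|\nu|^2\ge|w|^2\sum_{l<n}|q|^{2l}\ge W(q)$.

Suppose first that $|q|\le1$. Let $r\ge1$ be the largest integer with $r\le n/2$ and $(r-1)|w|\le1/2$. For $0\le l<r$ we have $|q^l-1|\le l|w|\le1/2$, so $\operatorname{Re}q^l\ge1/2$. In particular, $|1-q^r|=|w|\,|\sum_{l<r}q^l|\ge r|w|/2$. Pairing the indices $l$ and $l+r$ gives

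$$W(q)\ge\frac{|w|^2}2\sum_{l<r}|q^l-q^{l+r}|^2\ge\frac{r^3|w|^4}{32}\ge\frac{(r|w|)^4}{16n}.$$

By maximality, either $r=\lfloor n/2\rfloor\ge n/3$ or $r|w|>1/2$. In both cases $r|w|\ge\min\{1,H\}/3$, which proves the claim.

If $|q|>1$, then $W(q)=|q|^{2n}W(1/q)$ and

$$n|1-1/q|=H/|q|\ge H/(1+H)\ge\min\{1,H\}/2.$$

The argument above applies to every complex number in the unit disc, so we may apply it to $1/q$. ∎

The second lemma shows that damping pushes the mean of $v$ in a fixed direction.

**Lemma B.2.** *We have $\mathbb Ev_{k+1}=\chi\,\mathbb Ev_k+\psi$, where $\chi$ and $\psi$ are determined by $n$, the method, and the step sizes of epoch $k$. For the shuffled methods $\chi=q^m$, and for S-SEG $\chi=(1-\frac mnw)^n$. If $H\le1/4$, then*

$$|\chi-1|\le2H,\qquad \operatorname{Re}\psi\ge\frac\beta4-\frac{4H^2}n.$$

*Proof.* For S-SEG, one iteration maps $\mathbb Ev$ to $\tilde q\,\mathbb Ev+\frac mn\eta\gamma$, where $\tilde q=1-\frac mnw$. Thus $\psi=\frac mn\eta\gamma\sum_{l<n}\tilde q^{\,l}$. If $H\le1/4$, then $|\tilde q^{\,l}-1|\le2H\le1/2$ for $l\le n$. Both bounds follow, since $m\ge n/2$.

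For the shuffled methods, the linear part of the epoch is $q^m$ for every order. Let $\Sigma=\sum_{l=0}^{m-1}q^l$. The components $j\le m$ contribute $w\Sigma$ to the constant part. For each $j>m$, the number of components from $\{1,\dots,m\}$ that come after $j$ is uniform on $\{0,\dots,m\}$. Hence

$$\psi=w\Sigma-\mathrm i\eta\frac m{m+1}(\Sigma+q^m)=\eta\gamma\Sigma+\mathrm i\eta\,\frac{\Sigma-mq^m}{m+1}.$$

If $H\le1/4$, then (12) gives $|\chi-1|\le2H$, $\operatorname{Re}\Sigma\ge m/2\ge n/4$ and $|\Sigma-mq^m|\le4Hm$. Since $\eta\le H/n$, the bound on $\psi$ follows. ∎

We now combine the two effects.

**Lemma B.3.** *There is an absolute $\delta\in(0,1]$ with the following property for each method and every schedule. Let $K\ge n$, and suppose that*

$$\mathbb E|u_k|^2\le\delta\rho(K)\quad\text{and}\quad|\mathbb Ev_k|^2\le\delta\rho(K)\qquad\text{for }K\le k\le2K.$$

*Then $|a_{2K}|\ge0.9\,|a_K|$.*

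*Proof.* The constants below do not depend on $\delta$, which we take sufficiently small. All sums over $k$ run from $K$ to $2K-1$. Put

$$\varepsilon=\delta\rho(K),\qquad B=\sum_k\beta_k,\qquad S_r=\sum_kH_k^r,\qquad X=K\rho(K)S_2.$$

Since $K\ge n$, all three methods satisfy $n\varepsilon\le\delta$ and $K\rho(K)\ge1/n$. We will show that $B\le1/10$.

**Step 1: every $H_k$ is small.** By (10), $\|\nu_k\|_{L^2}\le2\max\{1,|q_k|^n\}\sqrt\varepsilon$. Lemma B.1 then gives $\min\{1,H_k\}^4\le Cn\varepsilon\le C\delta$. So for small $\delta$,

$$H_k\le C\delta^{1/4}\le1/4. \tag{13}$$

**Step 2: the bias bounds $B$ in terms of $X$.** By Lemma B.2,

$$\beta_k/4\le\operatorname{Re}(\mathbb Ev_{k+1}-\mathbb Ev_k)+2H_k\sqrt\varepsilon+4H_k^2/n.$$

Sum over $k$. We have $\sqrt\varepsilon S_1\le\sqrt{\varepsilon KS_2}=\sqrt{\delta X}\le\delta+X$ and $S_2/n\le X$. Therefore

$$B\le C\big(\sqrt\varepsilon+\sqrt\varepsilon S_1+S_2/n\big)\le C(\sqrt\delta+X). \tag{14}$$

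**Step 3: the noise bounds $X$.** We claim that

$$X\le C\delta^{1/4}(1+B). \tag{15}$$

For S-SEG and SEG-RR, sum (11) and use $|q_k|^{2n}\ge1-2\beta_k$ to obtain

$$\sum_k\mathbb E|\nu_k|^2\le\varepsilon(1+2B).$$

*S-SEG.* By (12), $\mathbb E|\nu_k|^2\ge|w_k|^2\sum_{l<n}|q_k|^{2l}\ge H_k^2/(2n)$. Thus $S_2\le Cn\varepsilon(1+B)$. Since $nK\rho(K)^2=1$, this gives $X\le C\delta(1+B)$.

*SEG-RR.* Lemma B.1 gives $S_4\le Cn\varepsilon(1+B)$. Since $nK\varepsilon=\delta n^{2/3}$,

$$X=n^{-1/3}S_2\le n^{-1/3}\sqrt{KS_4}\le C\sqrt{\delta(1+B)}.$$

*SEG-SO.* The random variable $Y=n^{-3/2}\sum_l(n-l)s_{\pi_l}$ is the same in every epoch, and $\mathbb EY^2\ge1/12$ by Proposition A.1. The same proposition, together with (12) and $\sum_js_j=0$, gives

$$\big\|\nu_k+n^{-1/2}(nw_k)^2Y\big\|_{L^2}\le2n^{-1/2}H_k^3.$$

By (10), $\sum_k\nu_k=u_{2K}-u_K-\sum_k(q_k^n-1)u_k$, which has $L^2$ norm at most $2\sqrt\varepsilon(1+S_1)$. Consequently,

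$$\Big|\sum_k(nw_k)^2\Big|\le C\sqrt{n\varepsilon}\,(1+S_1)+CS_3.$$

Since $-\operatorname{Re}\big[(nw_k)^2\big]=H_k^2-2\beta_k^2$, we get

$$S_2\le2\sum_k\beta_k^2+C\sqrt\delta+C\sqrt{nK\varepsilon S_2}+CS_3.$$

By (13), $\sum_k\beta_k^2\le C\delta^{1/4}B$ and $S_3\le C\delta^{1/4}S_2$. Also $C\sqrt{nK\varepsilon S_2}\le S_2/4+C^2nK\varepsilon$, and $nK\varepsilon=\delta\sqrt n$. Moving the multiples of $S_2$ to the left gives

$$S_2\le C\big(\delta^{1/4}B+\sqrt\delta+\delta\sqrt n\big).$$

As $X=n^{-1/2}S_2$, this proves (15) in the last case.

**Step 4: conclusion.** Inequalities (14) and (15) give $B\le C\delta^{1/4}(1+B)$. For small $\delta$, this forces $B\le1/10$. By (12),

$$|a_{2K}|\ge|a_K|\prod_k(1-\beta_k)\ge(1-B)|a_K|\ge0.9\,|a_K|.\qquad∎$$

### B.2 Proof of Theorem 1

Let $\delta$ be as in Lemma B.3. We prove both parts with $c=\delta/25$.

**Part 1.** Suppose that the step sizes are constant, $K\ge n$, and $\mathcal E_K<\delta\rho(K)/25$. Then $|a_K|=|q|^{nK}\le1/5$, so $|q|<1$.

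Each of the following sequences has the form $X_{k+1}=\zeta X_k+X_1$ with $X_0=0$:

- $\mathbb E|u_k|^2$ for S-SEG and SEG-RR, with $\zeta=|q|^{2n}$;
- $u_k$ for SEG-SO and a fixed permutation, with $\zeta=q^n$;
- $\mathbb Ev_k$ for every method, with $\zeta=\chi$.

In every case $|\zeta|^K\le3/5$. This is immediate for the first two sequences. For the third, $|q|^{mK}\le5^{-1/2}$, and by convexity

$$\Big|1-\frac mnw\Big|^{nK}\le\Big(\frac{1+|q|}2\Big)^{nK}\le\frac{1+|q|^{nK}}2\le\frac35.$$

Since $X_k=X_K(1-\zeta^k)/(1-\zeta^K)$, we get $|X_k|\le4|X_K|$ for all $k\ge K$. Thus $\mathbb E|u_k|^2$ and $|\mathbb Ev_k|^2$ are at most $16\,\mathcal E_K\le\delta\rho(K)$ for all $k\ge K$.

Lemma B.3 now gives $|a_{2K}|\ge0.9|a_K|$. But $|a_{2K}|=|a_K|^2\le|a_K|/5$ and $a_K\ne0$, a contradiction.

**Part 2.** Suppose that for some $K\ge n$ we have $\mathcal E_k\le\delta\rho(k)$ for all $k\ge K$. Since $\rho$ is decreasing, Lemma B.3 applies at $K,2K,4K,\dots$. Hence, for every $j\ge0$,

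$$0.81^j|a_K|^2\le|a_{2^jK}|^2\le\delta\rho(2^jK)\le2^{-j/2}\delta\rho(K).$$

This is impossible, because $a_K\ne0$ and $0.81>2^{-1/2}$. ∎

### B.3 Proof of Theorem 3, Part 2

Let $P_k=\prod_{j=k}^{K-1}|q_j|^{n/2}$, so that $P_K=1$. By (10), (11) and Lemma B.1,

$$\mathcal E_K\ge P_0^4+\frac cn\sum_{k=0}^{K-1}P_{k+1}^4\min\{1,H_k\}^4.$$

We always have $1-|q|^{n/2}\le\min\{1,H\}$. This is trivial for $|q|\ge1$, and otherwise $1-|q|^{n/2}\le1-|q|^n\le n(1-|q|)\le H$. Telescoping and Hölder's inequality give

$$1-P_0=\sum_{k=0}^{K-1}(P_{k+1}-P_k)\le\sum_{k=0}^{K-1}P_{k+1}\min\{1,H_k\}\le K^{3/4}(Cn\mathcal E_K)^{1/4}.$$

Since $P_0\le\mathcal E_K^{1/4}$, we conclude that $1\le C(nK^3\mathcal E_K)^{1/4}$. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Theorem 2

**Part 1.** We prove a slightly more general statement. If one pair of step sizes satisfying the hypotheses is used in epochs $k_0,\dots,k_0+k-1$, then

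$$\sqrt{\mathcal E_{k_0+k}}\le e^{-\mu h\gamma k/2}\sqrt{\mathcal E_{k_0}}+C\sigma\sqrt{\gamma^2+N}. \tag{16}$$

Part 1 follows by taking $k_0=0$ and squaring.

*SEG-RR.* Let $D_j=\mathbb E\|z^j-\bar p\|^2$. We have

$$z^{j+1}-\bar p=\bar M(z^j-\bar p)+(T_\pi z^j-\bar Tz^j),$$

and the last term has conditional mean zero. Since $\|\bar p\|\le C\sigma$, Lemmas A.2 and A.3 give

$$D_{j+1}\le(1-2\mu h\gamma)D_j+Ch^4n^{-1}(\sigma^2+D_j).$$

Now $h^4/n=h^3\eta\le h^3\gamma$. So for $h\le c$,

$$D_{j+1}\le(1-\mu h\gamma)D_j+Ch^4\sigma^2/n.$$

Unrolling this recursion gives a noise term $Ch^3\sigma^2/(n\gamma)=CN\sigma^2$. Lemma A.3 also gives $\|\bar p\|^2\le C(\gamma^2+h^4/n)\sigma^2\le C(\gamma^2+N)\sigma^2$. The triangle inequality in $L^2$ yields (16).

*SEG-SO.* The fixed point of $T_\pi$ is $p_\pi=p+(I-M_\pi)^{-1}(T_\pi p-p)$. By Lemmas A.2 and A.3,

$$\|p_\pi\|_{L^2}\le C(\gamma+hn^{-1/2})\sigma\le C\sigma\sqrt{\gamma^2+N}.$$

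For each $\pi$, Lemma A.2 gives $\|z^{k_0+k}\|\le e^{-\mu h\gamma k}\|z^{k_0}\|+2\|p_\pi\|$. Taking $L^2$ norms proves (16).

*S-SEG.* Put $x=z-p$. One iteration maps $x$ to $x^+=(I-\eta A_i)x-\eta\xi_i$. Condition on $x$. Since $\mathbb E\xi_i=0$, Lemma A.2 gives

$$\mathbb E\|x^+\|^2\le\|x\|^2-\tfrac14\eta\gamma\,\mathbb E\|Q_ix\|^2+\eta^2\,\mathbb E\big[2\langle A_ix,\xi_i\rangle+\|\xi_i\|^2\big].$$

We have $2\langle A_ix,\xi_i\rangle\le\frac18\|Q_ix\|^2+32\|\xi_i\|^2$ and $\mathbb E\|Q_ix\|^2\ge\lambda^2\|x\|^2$. With $\eta\le\gamma$ and (6), these give

$$\mathbb E\|x^+\|^2\le(1-4\mu\eta\gamma)\|x\|^2+C\eta^2\sigma^2.$$

Unrolling over $nk$ iterations and using $\|p\|\le C\gamma\sigma$ proves (16).

**Choice of step sizes.** For $\tau\in(0,1]$, set

$$\gamma=\sqrt{\rho(1/\tau)},\qquad \eta=\frac\tau{n\gamma}. \tag{17}$$

Explicitly, $\eta=\gamma^3$ for S-SEG, $\eta=n^{-2/3}\gamma$ for SEG-RR, and $\eta=n^{-1/2}\gamma$ for SEG-SO. In each case,

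$$h\gamma=\tau,\qquad N=\gamma^2=\rho(1/\tau),\qquad \eta\le\gamma\le\tau^{1/4},\qquad h\le n^{1/4}\tau^{1/2}.$$

Thus (16) applies whenever $\tau\sqrt n\le c$.

**Part 2.** Take $\tau=2\log K/(\mu K)$, which is admissible for $K\ge\max\{n,C\}$. Then (16) gives

$$\mathcal E_K\le2K^{-2}\mathcal E_0+C\sigma^2\rho(K)\log K.$$

Finally, $K^{-2}\le\rho(K)$ for $K\ge n$.

**Part 3.** Let $K_j=2^jK_0$, where $K_0=\lceil C\sqrt n\rceil$ with $C$ large enough. Use zero step sizes before epoch $K_0$. For $K_j\le k<K_{j+1}$, use (17) with $\tau=4/(\mu K_j)$.

Put $\theta_j=\sqrt{\mathcal E_{K_j}/\rho(K_j)}$. Since $\rho(K_j)\le2\rho(K_{j+1})$, inequality (16) gives

$$\theta_{j+1}\le\sqrt2\,(e^{-2}\theta_j+C\sigma).$$

Hence $\limsup_j\theta_j\le C\sigma$. For $K_j\le K\le K_{j+1}$, the same inequality gives $\sqrt{\mathcal E_K/\rho(K)}\le\sqrt2(\theta_j+C\sigma)$. ∎

### C.2 Proof of Theorem 3, Part 1

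Here $h=10^4\lambda^{-3}\ell^2/K$ and $Kh\eta=10^8\lambda^{-6}\ell^4/(nK)$. If $K\ge C\ell^2$ with $C$ large, then $nK$ is also large, and

$$h\le\lambda/20,\qquad Kh\eta\le1,\qquad \ell\ge1.$$

In particular, all step sizes in (4) are small. Put $R=\sigma+\|z^0\|$ and write

$$\gamma_k=\frac\eta2+\frac\lambda{12}t_k,\qquad t_k=\frac13e^{-\alpha k},\qquad \alpha=\frac{2\ell}K.$$

**Step 1: the mean epoch map is a polynomial in $t$.** For $\gamma=\eta/2+\lambda t/12$, write

$$\bar Tz=M(t)z+r(t),\qquad M(t)=\sum_jM_jt^j,\qquad r(t)=\sum_jr_jt^j.$$

For a polynomial with vector or matrix coefficients, let $|\cdot|_1$ be the sum of the norms of its coefficients. This norm is submultiplicative.

The linear part of one iteration has degree at most one in $t$. Its two coefficients have norms at most $1+2\eta$ and $\eta\lambda/12$. The constant part of an iteration with component $i$ has $|\cdot|_1$ norm at most $2\eta\|b_i\|$. Multiplying out and averaging over permutations gives

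$$|M-M_0|_1\le\frac{h\lambda}{12}e^{3h}\le\frac{h\lambda}4,\qquad |r|_1\le Ch\sigma. \tag{18}$$

**Step 2: an almost exact solution of the mean recursion.** Let $J=\lfloor3\ell\rfloor$. We have $\alpha J\le6\ell^2/K\le h\lambda/4$ and $\eta/2+4h\le\lambda/4$. For $0\le j\le J$, Lemma A.2 with $\gamma=\eta/2$ therefore gives

$$\|e^{-\alpha j}I-M_0-hQ\|\le\alpha J+h(\eta/2+4h)\le h\lambda/2.$$

So $e^{-\alpha j}I-M_0$ has an inverse of norm at most $2/(h\lambda)$. Define $\Phi(t)=\sum_{j=0}^J\phi_jt^j$ recursively by

$$(e^{-\alpha j}I-M_0)\,\phi_j=r_j+\sum_{l=1}^jM_l\,\phi_{j-l}. \tag{19}$$

Summing norms over $j$ and using (18) gives $|\Phi|_1\le C\sigma+\frac12|\Phi|_1$. Hence $|\Phi|_1\le C\sigma$.

Consider the residual

$$P(t)=M(t)\Phi(t)+r(t)-\Phi(e^{-\alpha}t).$$

It satisfies $|P|_1\le C\sigma$, and by (19) it has no terms of degree at most $J$. Since $t_k\le1/3$,

$$\|P(t_k)\|\le C\sigma\,3^{-J-1}\le C\sigma(nK)^{-3}. \tag{20}$$

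The vector $\phi_0$ is the fixed point of $\bar T$ for $\gamma=\eta/2$. By Lemma A.3, $\|\phi_0\|\le Ch^2n^{-1/2}\sigma$. As $t_K\le(nK)^{-2}$,

$$\|\Phi(t_K)\|\le C\sigma\big(h^2n^{-1/2}+(nK)^{-2}\big). \tag{21}$$

**Step 3: the mean follows $\Phi$.** The permutations are independent, so $\mathbb Ez^{k+1}=M(t_k)\,\mathbb Ez^k+r(t_k)$. Thus $\Delta_k=\mathbb Ez^k-\Phi(t_k)$ satisfies

$$\Delta_{k+1}=M(t_k)\Delta_k+P(t_k),\qquad \|\Delta_0\|\le CR.$$

By Lemma A.2, $\|M(t_k)\|\le\exp(2h\eta-\mu h\gamma_k)$. Every product of at most $K$ of these matrices therefore has norm at most $e^2$. Moreover,

$$\mu h\sum_{k<K}\gamma_k\ge\mu h\,\frac\lambda{36}\cdot\frac{1-e^{-2\ell}}{\alpha}\ge\frac{10^4}{4608}\,\ell\ge2\ell.$$

So the product of all $K$ matrices has norm at most $e^2(nK)^{-2}$.

Together with (20), this gives $\|\Delta_k\|\le CR$ for $k\le K$, and $\|\Delta_K\|\le CR(nK)^{-2}$. Using (21), we obtain

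$$\max_{k\le K}\|\mathbb Ez^k\|\le CR,\qquad \|\mathbb Ez^K\|^2\le CR^2\Big(\frac{h^4}n+\frac1{(nK)^4}\Big). \tag{22}$$

**Step 4: the variance.** Let $V_k=\mathbb E\|z^k-\mathbb Ez^k\|^2$, so that $V_0=0$. We have

$$z^{k+1}-\mathbb Ez^{k+1}=M(t_k)(z^k-\mathbb Ez^k)+(T_\pi z^k-\bar Tz^k),$$

and the last term has conditional mean zero. Lemmas A.2 and A.3, together with (22), give

$$V_{k+1}\le e^{4h\eta}V_k+\frac{Ch^4}n(R^2+V_k).$$

Since $h^4/n\le h\eta\le1/K$, unrolling gives $V_K\le CR^2Kh^4/n$. Finally,

$$\mathcal E_K=\|\mathbb Ez^K\|^2+V_K\le CR^2\Big(\frac{Kh^4}n+\frac1{(nK)^4}\Big)\le C(\mathcal E_0+\sigma^2)\frac{\ell^8}{nK^3}.\qquad∎$$
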